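# Sharp Convergence Rates of Relaxed Projection Algorithms for Variational Inequalities on an Intersection of Polynomial Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be Lipschitzian and strongly monotone, and let $C$ be the intersection of $m$ level sets of convex functions. He and Yang solve $\mathrm{VI}(C,F)$ by composing projections onto $m$ half-spaces, with parameters $\lambda_n\to0$. We determine the worst-case order of convergence of their algorithms in finite dimensions, without a constraint qualification, for convex polynomials of degree at most $D$, where $D$ is even and $(m,D)\neq(1,2)$. If $(\lambda_n)$ decreases slowly enough, the error is $O(\lambda_n^{1/(D^m-1)})$. An example in $\mathbb R^{m+2}$ attains this order. It also shows that no nonincreasing null sequence of stepsizes in $(0,1)$ guarantees an error $o(n^{-1/(D^m-1)})$. With exact projections onto $m\ge2$ level sets, the sharp exponent is $1/(2D^{m-1}-1)$. For the same slowly decreasing parameters, we also obtain the sharp order $O(\lambda_n)$ in any Hilbert space when the constraints are smooth and satisfy Slater's condition.

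## 1. Introduction

Let $H$ be a real Hilbert space. The problem $\mathrm{VI}(C,F)$ asks for a point $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$
In this paper
$$C=\bigcap_{i=1}^mC^i\neq\emptyset,\qquad C^i=\{x\in H:c_i(x)\le0\},\tag{2}$$
where the functions $c_i:H\to\mathbb R$ are convex and continuous. The operator $F:H\to H$ satisfies
$$\|Fx-Fy\|\le L\|x-y\|,\qquad\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2\tag{3}$$
with $L,\eta>0$, so that (1) has exactly one solution.

To avoid the projection onto $C$, He and Yang [1] linearize each constraint, obtain half-spaces $C_n^i\supset C^i$, and iterate
$$x_{n+1}=P_{C_n^m}\cdots P_{C_n^1}(x_n-\gamma_nFx_n),\qquad\gamma_n=\lambda_n\mu_n.\tag{4}$$
The factor $\mu_n$ is constant in their first algorithm and self-adaptive in their second. In both cases it stays in an interval $[\underline\mu,\overline\mu]\subset(0,\infty)$. They prove the following result, writing out the case $m=2$.

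**Theorem 1** (see [1]). *Assume that the subdifferentials $\partial c_i$ are bounded on bounded sets, $\lambda_n\in(0,1)$, $\lambda_n\to0$, and $\sum\lambda_n=\infty$. Then both algorithms converge strongly to $x^*$.*

Theorem 1 needs no constraint qualification and gives no rate. Two questions therefore remain. The first is how the speed depends on the number $m$ of level sets. The second is how much speed is lost by using half-spaces in place of the sets $C^i$.

We answer both questions for convex polynomials of degree at most $D$ on a finite-dimensional space, where $D\ge2$ is even. For the upper bounds we assume that
$$(\lambda_n)\text{ is nonincreasing},\quad\lambda_n\to0,\quad\limsup_{n\to\infty}\Big(\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big)<\frac{\eta\underline\mu}2.\tag{5}$$
This holds for $\lambda_n=(n+2)^{-a}$ with $0<a<1$ and for $\lambda_n=\log(n+3)/(n+3)$, whatever $L$ and $\eta$ are. It also holds for $\lambda_n=\kappa/(n+2\kappa)$ with $\kappa>2/(\eta\underline\mu)$. Under (5) we prove that
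$$\|x_n-x^*\|=\begin{cases}O\big(\lambda_n^{1/(D^m-1)}\big)&\text{with the half-spaces }C_n^i,\\[2pt]O\big(\lambda_n^{1/(2D^{m-1}-1)}\big)&\text{with the sets }C^i\text{ in their place.}\end{cases}\tag{6}$$
The constants depend on the problem, but the exponents do not depend on the dimension. We show by an example that the first exponent is optimal when $(m,D)\ne(1,2)$, and that the second is optimal when $m\ge2$. Thus, for $m\geq2$, the relaxation leaves the worst-case order unchanged for quadratic constraints and lowers it for $D\ge4$. For two quartic constraints, the exponents are $1/15$ and $1/7$.

The closest earlier results that we know concern feasibility. Wang and Pang [2] proved Hölder error bounds for convex quadratic systems. Borwein et al. [3] obtained error bounds and rates of cyclic projections for convex polynomial systems, with exponents that decrease exponentially with the dimension. The passage from such an error bound to a rate for $\operatorname{dist}(x_n,C)$ is standard. The usual estimate of $\|x_n-x^*\|$, however, gives only the square root of that rate. In particular, it gives the order $\sqrt{\lambda_n}$ for linearly regular constraints; compare Wang and Bertsekas [4]. We remove this loss for polynomial constraints, and also for smooth constraints satisfying Slater's condition in any Hilbert space. Other quantitative results include Körnlein's rates of metastability for general nonexpansive constraints [5] and the bounds of Yao et al. [6] for methods whose steps are quadratic programs.

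Section 2 collects the lemmas, including error bounds with dimension-free exponents and a modification of the squared norm. Section 3 states the algorithms, proves the upper bounds, and then constructs the examples.

## 2. Preliminaries

We use the following notation:

(i) $a^+=\max\{a,0\}$, and $P_Q$ is the projection onto a closed convex set $Q$.

(ii) $K$ is a positive constant that may change from line to line. It does not depend on $n$ or on the point chosen in the bounded set under consideration.

(iii) A function is *smooth* if it is differentiable and its gradient is Lipschitzian on bounded sets.

Recall that projections are nonexpansive and satisfy
$$\|P_Qx-y\|^2\le\|x-y\|^2-\|x-P_Qx\|^2,\quad y\in Q.\tag{7}$$
Set $\Delta_0=\sum_ic_i^+$. Slater's condition says that $c_i(\bar x)\le-\sigma<0$ for some $\bar x$ and all $i$. In that case $x+h(\bar x-x)\in C$ for $h=\Delta_0(x)/(\Delta_0(x)+\sigma)$, so that
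$$\operatorname{dist}(x,C)\le K\Delta_0(x)\quad\text{on bounded sets}.\tag{8}$$

The first lemma is of a familiar type.

**Lemma 2.** *Assume (5), let $\underline\mu\lambda_n\le\gamma_n\le\overline\mu\lambda_n$, and let $(a_n)$ be a bounded nonnegative sequence.*

(i) *If $0<b\le2$ and $a_{n+1}\le(1-\eta\gamma_n)a_n+K\gamma_n\lambda_n^b$ for large $n$, then $a_n=O(\lambda_n^b)$.*

(ii) *If $k\ge1$, $\sigma>0$, and $a_{n+1}\le a_n-\sigma a_n^k+K\gamma_n$ for large $n$, then $a_n=O(\lambda_n^{1/k})$.*

*Proof.* By (5) there is $\theta\in(0,\eta)$ with $\lambda_{n+1}\ge(1-\theta\gamma_n/2)\lambda_n$ for large $n$. Hence, for large $n$,
$$\lambda_{n+1}^b\ge(1-\theta\gamma_n)\lambda_n^b,\quad0<b\le2.\tag{9}$$
In (i), the inequality $a_n\le M\lambda_n^b$ therefore passes from $n$ to $n+1$ whenever $M(\eta-\theta)\ge K$.

In (ii), let $\bar a>0$ bound $(a_n)$. After decreasing $\sigma$, we may assume that $a-\sigma a^k$ is nondecreasing on $[0,\bar a]$. Take $n_0$ large, so that in particular $M=\bar a\lambda_{n_0}^{-1/k}$ satisfies $\sigma M^k\ge\overline\mu(K+\theta\bar a)$. The inequality $a_n\le M\lambda_n^{1/k}$ holds at $n_0$. If it holds at $n\ge n_0$, then (9) gives
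$$a_{n+1}\le M\lambda_n^{1/k}-\sigma M^k\lambda_n+K\gamma_n\le M\lambda_n^{1/k}-\theta\bar a\gamma_n\le M\lambda_{n+1}^{1/k}.\qquad\square$$

**Lemma 3.** *Let $\dim H<\infty$, and let $g\ge0$ be a convex polynomial of degree at most $D$ with zero set $Z\ne\emptyset$. Then $Z$ is an affine subspace and, on bounded sets,*
$$\operatorname{dist}(x,Z)^D\le Kg(x),\qquad\|\nabla g(x)\|\le K\sqrt{g(x)}.\tag{10}$$
*In particular, $\sqrt g$ is Lipschitzian on bounded sets.*

*Proof.* The set $Z$ is convex, and a polynomial that vanishes on a segment vanishes on its line. So $Z$ is affine, and we may assume that $0\in Z$. For $z\in Z$, letting $h\downarrow0$ in
$$g(x+z)\le(1-h)g\big(x/(1-h)\big)+hg(z/h)$$
gives $g(x+z)\le g(x)$. Thus $g$ is invariant under translations by $Z$.

By compactness, $g(v)\ge g_0>0$ for all unit vectors $v\in Z^\perp$. For $0<t\le1$, convexity shows that the polynomial $\varphi(h)=g(htv)$ takes values in $[0,g(tv)]$ on $[0,1]$. Its coefficients are therefore bounded by $Kg(tv)$, and
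$$g_0\le\varphi(1/t)\le Kt^{-D}g(tv).$$
For $t\ge1$ we have $g(tv)\ge g_0$. This proves the first inequality.

The second follows from $0\le g(x-h\nabla g(x))\le g(x)-\frac h2\|\nabla g(x)\|^2$, which holds on a bounded set for a fixed small $h>0$. $\square$

The next lemma uses the reduction to smaller affine subspaces that is known from the quadratic case [2]. We need it for three residuals. Put $e_i=\sqrt{c_i}$ if $c_i\ge0$ on $H$, and $e_i=c_i^+$ otherwise. Let
$$\Delta_1=\sum_ie_i,\qquad\Delta_2=\sum_i\operatorname{dist}(\cdot,C^i).$$

**Lemma 4.** *Let $\dim H<\infty$, and let $c_1,\dots,c_m$ be convex polynomials of degree at most $D$, where $D\ge2$. Then, on bounded sets,*
$$\operatorname{dist}(x,C)\le K\min\big\{\Delta_0(x)^{1/D^m},\ \Delta_1(x)^{2/D^m},\ \Delta_2(x)^{1/D^{m-1}}\big\}.\tag{11}$$

*Proof.* On a bounded set we have $\Delta_0\le K\Delta_1$ and $\Delta_0\le K\Delta_2$, and an exponent may be decreased at the cost of a constant. We use induction on $m$ and distinguish two cases.

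*Case 1.* Slater's condition holds. Then (11) follows from (8).

*Case 2.* Slater's condition fails. By the convex theorem of the alternative [7, Theorem 21.1], there are a set $J$ of $j\ge1$ indices and numbers $\kappa_i>0$ such that $g=\sum_{i\in J}\kappa_ic_i\ge0$ on $H$. The zero set $Z$ of $g$ contains $A=\bigcap_{i\in J}C^i$, and it is affine by Lemma 3.

Since $g=0$ on $Z$, each $c_i$ with $i\in J$ is both convex and concave on $Z$, hence affine there. For the same reason, $\sum_{i\in J}|c_i|\le K\Delta_0$ on $Z$, and
$$A=\{x\in Z:c_i(x)=0,\ i\in J\}.$$
So $A$ is affine, and $\operatorname{dist}(\cdot,A)\le K\Delta_0$ on $Z$. Applying this at $P_Zx$, and using (10) and $g\le K\Delta_0$, we obtain
$$\operatorname{dist}(x,A)\le K\Delta_0(x)^{1/D}.\tag{12}$$
Now restrict the remaining $m-j$ polynomials to $A$, and apply the induction hypothesis at $P_Ax$. This gives
$$\operatorname{dist}(x,C)\le K\big(\Delta_0(x)+\operatorname{dist}(x,A)\big)^{1/D^{m-j}},\tag{13}$$
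which is trivial if $j=m$.

Together, (12) and (13) yield $\operatorname{dist}(x,C)\le K\Delta_0(x)^{1/D^{m-j+1}}$. This proves the first bound in (11), and all three if $j\ge2$. If $j=1$, then $A=Z=C^i$ for some $c_i\ge0$. In this case $\operatorname{dist}(x,A)\le K\Delta_1(x)^{2/D}$ by (10), and $\operatorname{dist}(x,A)\le\Delta_2(x)$. The other two bounds follow from (13). $\square$

The last lemma changes $\|u\|^2$ by $O(\rho^2)$ so that it becomes insensitive to movements along the normals of nearly active constraints. The idea comes from the Lipschitz estimates for the Skorokhod problem and the play operator on polyhedra [8, 9], where Lyapunov functions of this kind are used.

**Lemma 5.** *Let $a_1,\dots,a_l$ be vectors in a Hilbert space $E$. There are a constant $B$ and functions $V_\rho:E\to\mathbb R$, nondecreasing in $\rho>0$, such that*
$$\|u\|^2\le V_\rho(u)\le\|u\|^2+B^2\rho^2.$$
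*Moreover, for all $u\in E$ and $\rho>0$ there is $v\in E$ such that*

(i) $\|u-v\|\le B\rho$,

(ii) $V_\rho(u)\le V_\rho(u')+2\langle v,u-u'\rangle$ *for all* $u'\in E$,

(iii) $\langle a,u\rangle\le\rho$ *implies* $\langle a,v\rangle\le0$, *for each* $a\in\{\pm a_1,\dots,\pm a_l\}$.

*Proof.* If there is no nonzero $a_i$, take $V_\rho(u)=\|u\|^2$ and $v=u$. Otherwise, for $J\subset\{1,\dots,l\}$, let $Q_J$ be the projection onto $\{a_i:i\in J\}^\perp$. Let $\omega$ be the least positive number of the form $\|Q_Ja_i\|$, and let $R=\max_i\|a_i\|$. Define nonnegative numbers by
$$B_0=0,\qquad B_{j+1}^2=B_j^2+\omega^{-2}(1+RB_j)^2+1,\qquad B=B_l,$$
and set
$$V_\rho(u)=\max_J\big(\|Q_Ju\|^2+B_{|J|}^2\rho^2\big).\tag{14}$$
Given $u$ and $\rho$, take a maximizing set $J$, and put $j=|J|$ and $v=Q_Ju$. Comparison with the empty set gives $\|u-v\|\le B_j\rho$, which proves (i). Property (ii) follows from $\|Q_Ju'\|^2\ge\|v\|^2+2\langle v,u'-u\rangle$.

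Suppose that (iii) fails for $a=\pm a_i$. Then $0<\langle a,v\rangle\le(1+RB_j)\rho$. In particular, $Q_Ja_i\ne0$ and $i\notin J$. Hence
$$\|Q_{J\cup\{i\}}u\|^2=\|v\|^2-\frac{\langle a,v\rangle^2}{\|Q_Ja_i\|^2}>\|v\|^2-(B_{j+1}^2-B_j^2)\rho^2,$$
contrary to the choice of $J$. $\square$

## 3. Rates of the Iterative Algorithms

From now on the functions $c_i$ are smooth. The replacement of a level set by a half-space goes back to Fukushima [10]; see Gibali et al. [11] for later developments in Hilbert spaces. For $m$ level sets, the method of [1] takes the following form.

**Algorithm A.** Choose $x_0\in H$. Given $x_n$, put $p_n^0=x_n$ and $y_n^0=x_n-\gamma_nFx_n$. For $i=1,\dots,m$, set
$$C_n^i=\{x:c_i(p_n^{i-1})+\langle\nabla c_i(p_n^{i-1}),x-p_n^{i-1}\rangle\le0\},\tag{15}$$
$$p_n^i=P_{C_n^i}p_n^{i-1},\qquad y_n^i=P_{C_n^i}y_n^{i-1}.\tag{16}$$
Then let $x_{n+1}=y_n^m$.

Here $\gamma_n=\lambda_n\mu_n$, where $\lambda_n\in(0,1)$, and $\mu_n\in[\underline\mu,\overline\mu]$ may depend on the iterates. Algorithm 1 of [1] has constant $\mu_n$. Algorithm 2 of [1] starts at the index $1$ and uses
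$$\mu_n=\frac{\langle Fx_n-Fx_{n-1},x_n-x_{n-1}\rangle}{\|Fx_n-Fx_{n-1}\|^2}\in\Big[\frac\eta{L^2},\frac1\eta\Big],\tag{17}$$
keeping the previous value when $x_n=x_{n-1}$.

For comparison, we also consider Yamada's hybrid steepest descent method [12] for a product of exact projections.

**Algorithm B.** Proceed as in Algorithm A, with $C_n^i=C^i$ in place of (15).

In both algorithms $C_n^i\supset C^i$. Whenever $\gamma_n\le\eta/L^2$, it follows from (3) that
$$\|x_{n+1}-x^*\|\le(1-\eta\gamma_n/2)\|x_n-x^*\|+\gamma_n\|Fx^*\|.$$
Thus, if $\lambda_n\to0$, the points $x_n$, $p_n^i$, $y_n^i$, and $Fx_n$ are bounded. We write $d_n=\operatorname{dist}(x_n,C)$.

We first show that a rate for $d_n$ passes to $\|x_n-x^*\|$ without loss.

**Theorem 6.** *Assume (5), and assume that every $c_i$ that vanishes identically on $C$ also vanishes on the closed affine hull of $C$. Let $(x_n)$ be generated by Algorithm A or B. If $d_n=O(\lambda_n^b)$ with $0<b\le1$, then $\|x_n-x^*\|=O(\lambda_n^b)$.*

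*Proof.* Translate so that $x^*=0$, and put $\rho_n=\lambda_n^b$. Note that $\gamma_n\le K\rho_n$. All estimates below are for large $n$.

Firstly, we derive the usual square-root estimate. By (1) and (3),
$$\langle Fx_n,x_n\rangle\ge\eta\|x_n\|^2-\|F0\|d_n.$$
Hence $\|x_{n+1}\|^2\le\|y_n^0\|^2\le(1-\eta\gamma_n)\|x_n\|^2+K\gamma_n\rho_n$, and Lemma 2(i) gives
$$\|x_n\|^2\le K\rho_n.\tag{18}$$
Let $E$ be the closed linear span of $C$, and put $u_n=P_Ex_n$. Since each $C_n^i$ contains $P_Cx_n$, all the points $p_n^i$ and $y_n^i$ lie within $K\rho_n$ of $x_n$. The same is true of $u_n$ and $u_{n+1}$.

Secondly, we describe the displacements $h_n^i=y_n^{i-1}-y_n^i$. Let $I$ be the set of indices for which $c_i$ is negative somewhere on $C$. Averaging gives $\bar x\in C$ with $c_i(\bar x)<0$ for all $i\in I$; if $I$ is empty, take $\bar x=0$. For $i\notin I$ we have $C_n^i\supset C^i\supset E$, and therefore $h_n^i\perp E$.

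For $i\in I$, let $q_n^i=p_n^{i-1}$ in Algorithm A and $q_n^i=y_n^i$ in Algorithm B. Put
$$\xi_n^i=\nabla c_i(q_n^i),\qquad\ell_n^i=c_i(q_n^i)+\langle\xi_n^i,y_n^i-q_n^i\rangle.$$
Since $c_i(\bar x)<0$, the optimality conditions for the projection give
$$h_n^i=\tau_n^i\xi_n^i,\qquad\tau_n^i\ge0,\qquad\ell_n^i\le0,\qquad\tau_n^i\ell_n^i=0.\tag{19}$$
With $a_i=P_E\nabla c_i(0)$, smoothness and (18) imply
$$\ell_n^i=c_i(u_{n+1})+O(\rho_n)=c_i(0)+\langle a_i,u_{n+1}\rangle+O(\rho_n).\tag{20}$$
In particular, $\tau_n^i=0$ if $c_i(0)<0$.

Let $I_0=\{i\in I:c_i(0)=0\}$. By (19) and (20), there is a constant $K_0>0$ such that, for $i\in I_0$, we always have $\langle a_i,u_{n+1}\rangle\le K_0\rho_n$, and we also have $\langle-a_i,u_{n+1}\rangle\le K_0\rho_n$ if $\tau_n^i>0$. Apply Lemma 5 to $(a_i)_{i\in I_0}$ with $u=u_{n+1}$ and $\rho=K_0\rho_n$. We obtain $v_n\in E$ with $\|v_n-x_n\|\le K\rho_n$ and
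$$\langle a_i,v_n\rangle\le0,\qquad\tau_n^i\langle a_i,v_n\rangle=0,\qquad i\in I_0.\tag{21}$$
Put $W_n=V_{K_0\rho_n}(u_n)$. Since $\rho_{n+1}\le\rho_n$, Lemma 5(ii) gives
$$W_{n+1}\le W_n-2\gamma_n\langle Fx_n,v_n\rangle-2\sum_{i\in I_0}\tau_n^i\langle\xi_n^i,v_n\rangle.\tag{22}$$

Thirdly, we estimate the inner products in (22). For $i\in I_0$, convexity gives $\langle a_i,\bar x\rangle\le c_i(\bar x)<0$. By (21), for each $\delta>0$ all sufficiently small positive multiples of $v_n+\delta\bar x$ belong to $C$. Using (1) and letting $\delta\downarrow0$, we get $\langle F0,v_n\rangle\ge0$. Consequently
$$\langle Fx_n,v_n\rangle\ge\langle Fx_n-F0,v_n\rangle\ge\eta\|x_n\|^2-K\rho_n\|x_n\|\ge\frac\eta2\|x_n\|^2-K\rho_n^2.\tag{23}$$
If $i\in I_0$ and $\tau_n^i>0$, then
$$0=\langle a_i,v_n\rangle\le c_i(v_n)\le c_i(q_n^i)+\langle\xi_n^i,v_n-q_n^i\rangle+K\rho_n^2\le\langle\xi_n^i,v_n\rangle+K\rho_n^2.\tag{24}$$
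The last inequality uses $c_i(q_n^i)-\langle\xi_n^i,q_n^i\rangle\le c_i(0)=0$. With $T_n=\sum_{i\in I_0}\tau_n^i$, relations (22)–(24) yield a constant $K_1$ such that
$$W_{n+1}\le W_n-\eta\gamma_n\|x_n\|^2+K_1\rho_n^2(\gamma_n+T_n).\tag{25}$$

Finally, we absorb $T_n$ by telescoping. Since $q_n^i\to0$, there is $\sigma>0$ with $\langle\xi_n^i,\bar x\rangle\le-\sigma$ for $i\in I_0$. Hence
$$\sigma T_n\le K\gamma_n+\langle\bar x,x_{n+1}-x_n\rangle.$$
Choose $K_2$ so that the bounded sequence $\phi_n=K_2-(K_1/\sigma)\langle\bar x,x_n\rangle$ is nonnegative, and put $U_n=W_n+\rho_n^2\phi_n$. Then (25) gives
$$U_{n+1}\le U_n-\eta\gamma_n\|x_n\|^2+K\gamma_n\rho_n^2.$$
Since $0\le\|x_n\|^2-\|u_n\|^2\le d_n^2$, we have $U_n=\|x_n\|^2+O(\rho_n^2)$. Therefore
$$U_{n+1}\le(1-\eta\gamma_n)U_n+K\gamma_n\rho_n^2.$$
Lemma 2(i) gives $U_n=O(\rho_n^2)$, and so $\|x_n\|=O(\rho_n)$. $\square$

**Theorem 7.** *Assume (5).*

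(i) *If the $c_i$ are smooth and satisfy Slater's condition, then $\|x_n-x^*\|=O(\lambda_n)$ for Algorithms A and B.*

(ii) *If $\dim H<\infty$ and the $c_i$ are convex polynomials of degree at most $D$, where $D\ge2$, then $\|x_n-x^*\|$ is $O(\lambda_n^{1/(D^m-1)})$ for Algorithm A and $O(\lambda_n^{1/(2D^{m-1}-1)})$ for Algorithm B.*

*Proof.* The hypothesis of Theorem 6 on the affine hull is vacuous in (i). It holds in (ii) because each point of the affine hull outside $C$ lies on a line that meets $C$ in a nondegenerate segment. So it suffices to estimate $d_n$.

Put $r_n=\sum_i\|p_n^i-p_n^{i-1}\|$, so that $\|p_n^i-x_n\|\le r_n$. For Algorithm B this gives $\Delta_2(x_n)\le mr_n$, and hence $\Delta_0(x_n)\le Kr_n$. For Algorithm A we have
$$c_i^+(p_n^{i-1})=\|\nabla c_i(p_n^{i-1})\|\,\|p_n^i-p_n^{i-1}\|.$$
This again gives $\Delta_0(x_n)\le Kr_n$. In case (ii), combined with (10), it gives $e_i(p_n^{i-1})\le Kr_n$. Since $e_i$ is Lipschitzian on bounded sets, $\Delta_1(x_n)\le Kr_n$.

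By (8) and (11), it follows that $d_n^q\le Kr_n$. Here $q=1$ in (i), while in (ii) we have $q=D^m/2$ for Algorithm A and $q=D^{m-1}$ for Algorithm B. By (7), for some $\sigma>0$,
$$\operatorname{dist}(p_n^m,C)^2\le d_n^2-r_n^2/m\le d_n^2-2\sigma d_n^{2q}.$$
Taking square roots and using $\|x_{n+1}-p_n^m\|\le\gamma_n\|Fx_n\|$, we obtain
$$d_{n+1}\le d_n-\sigma d_n^{2q-1}+K\gamma_n.$$
Lemma 2(ii) gives $d_n=O(\lambda_n^{1/(2q-1)})$, and Theorem 6 completes the proof. $\square$

Part (i) requires neither independence of the active gradients nor strict complementarity. Its order is attained by two half-planes. Indeed, take $c_1(t)=t_1$, $c_2(t)=t_2-t_1$, and $Ft=t-(0,1)$ on $\mathbb R^2$. Then $x^*=0$ and $P_{C^2}P_{C^1}(0,\gamma)=(\gamma/2,\gamma/2)$. By nonexpansiveness, $\|x_n\|+\|x_{n+1}\|\ge\gamma_n/\sqrt2$ whenever $\gamma_n\le1$.

We now turn to the sharpness of part (ii). Chains of constraints $t_i^D\le t_{i-1}$ are classical examples for error bounds; see [3]. We add a variable $s$ to the first constraint. It leaves the problem in the other variables unchanged, but it can make the half-spaces much less effective.

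**Example 8.** Let $D\ge2$ be even and $0<\varepsilon\le1/(2D)$. Write the points of $H=\mathbb R^{m+2}$ as $x=(z,s,t)$ with $t\in\mathbb R^m$, and let $e=(0,\dots,0,1)\in\mathbb R^m$. Define
$$c_1(x)=s^2+t_1^D,\qquad c_i(x)=t_i^D-t_{i-1}\quad(2\le i\le m),\qquad Fx=x-(0,0,\varepsilon e).\tag{26}$$
Then $C$ is the $z$-axis, $x^*=0$, and $L=\eta=1$. Rule (17) gives $\mu_n=1$, so the results below cover both algorithms of [1].

In describing one step, we write $\gamma=\gamma_n$, $x_n=(z,s,t)$, and $x_{n+1}=(z',s',t')$. The $t$-part of $y_n^0$ is
$$\hat t=(1-\gamma)t+\gamma\varepsilon e.$$
We denote the $t_i$-coordinate of $y_n^i$ by $\tilde t_i$. The projections do not change $z$, so $z'=(1-\gamma)z$.

**Lemma 9.** *Apply Algorithm A or B to Example 8, with $\gamma_n\in(0,1)$ and $z_0\neq0$. Suppose that, for some $k\in\{2,D\}$ and some $K$, every step satisfies*
$$\varepsilon\gamma_n\le3\|x_n\|+2\|x_{n+1}\|,\tag{27}$$
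$$(\tilde t_1-\alpha)^2\le(\hat t_1-\alpha)^2+K\alpha^k,\quad\forall\alpha>0.\tag{28}$$
*Put $\beta=1/(kD^{m-1}-1)$. Then $\limsup_nn^\beta\|x_n\|>0$. If (5) holds, then also $\limsup_n\lambda_n^{-\beta}\|x_n\|>0$.*

*Proof.* We may assume that $x_n\to0$. Given $n<n'$, put $r=20\max_{n\le j\le n'}\|x_j\|>0$. For large $n$ we have $r\le\varepsilon/(4m)$. Define $w\in\mathbb R^m$ by $w_i=r^{D^{m-i}}$.

The vector $w$ satisfies the constraints $2,\dots,m$, which involve only $t$. So the corresponding projections do not increase the distance from the $t$-part to $w$. By (28),
$$\|t'-w\|^2\le\|\hat t-w\|^2+Kr^{1+1/\beta}.$$
For the steps from $n$ to $n'$ we have $\|t\|\le r/20$ and, by (27), $\varepsilon\gamma\le r/4$. Since $\|w\|^2\le mr^2$, it follows that
$$\begin{aligned}\|\hat t-w\|^2&=(1-\gamma)\|t-w\|^2+\gamma\|\varepsilon e-w\|^2-\gamma(1-\gamma)\|\varepsilon e-t\|^2\\&\le\|t-w\|^2+\gamma\big(\gamma\varepsilon^2-\tfrac32\varepsilon r+mr^2\big)\\&\le\|t-w\|^2-\gamma\varepsilon r.\end{aligned}$$
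Summing these inequalities, and using $\|t-w\|^2\le4mr^2$ at the index $n$, we obtain
$$\sum_{j=n}^{n'-1}\gamma_j\le K\big(r+(n'-n)r^{1/\beta}\big).\tag{29}$$

Suppose that $\|x_n\|=o(n^{-\beta})$. With $n'=2n$, the right side of (29) tends to zero. Thus $\gamma_n\to0$ and $\sum_{j<n}\gamma_j=o(\log n)$. But then
$$|z_n|=|z_0|\prod_{j<n}(1-\gamma_j)=n^{-o(1)},$$
which is a contradiction.

Suppose next that (5) holds and $\|x_n\|=o(\lambda_n^\beta)$. Take $n'=n+\lceil1/\lambda_n\rceil$. The right side of (29) again tends to zero. However, (5) gives $1/\lambda_j\le K/\lambda_n$ for $n\le j<n'$, so the left side is bounded away from zero. $\square$

The first lower bound uses one initial point for all stepsizes. It therefore covers adaptive rules as well.

**Theorem 10.** *Let $m\ge2$, let $D\ge2$ be even, and put $\beta=1/(2D^{m-1}-1)$. Apply Algorithm A or B to Example 8 from $x_0=(1,0,0)$, with arbitrary $\gamma_n\in(0,1)$. Then*
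$$\limsup_{n\to\infty}n^\beta\|x_n-x^*\|>0.$$
*If (5) holds, then also $\limsup_n\lambda_n^{-\beta}\|x_n-x^*\|>0$.*

*Proof.* By induction, $s=0$ and $\|t\|\le\varepsilon$ at every step. The first projection leaves $\tilde t_1$ between $0$ and $\hat t_1$. Hence
$$(\tilde t_1-\alpha)^2\le\max\{\alpha^2,(\hat t_1-\alpha)^2\},$$
which gives (28) with $k=2$.

Only the last projection changes the coordinate $t_m$, and $t_m'=\hat t_m-\tau Da^{D-1}$. Here $\tau\ge0$ is its multiplier, and $a=t_m$ in Algorithm A, while $a=t_m'$ in Algorithm B. Its displacement has length at least $\tau$, because $\|\nabla c_m\|\ge1$, and at most $\|\hat t\|$, by (7). Since $D|a|^{D-1}\le1/2$, we get
$$\|t'\|\ge\varepsilon\gamma-\|t\|-\tfrac12(\|t\|+\varepsilon\gamma).$$
This proves (27), and Lemma 9 applies. $\square$

For $m\ge2$, Theorem 10 settles Algorithm B, and it settles Algorithm A when $D=2$. For $D\ge4$ we use the variable $s$. If $t_1$ is frozen, the first projection is approximately Newton's iteration for the equation $s^2+t_1^D=0$, which has no real root. This iteration has a well-known repelling cycle of period two. We construct an orbit of the full algorithm that oscillates in the same way forever.

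**Theorem 11.** *Let $m\ge1$, let $D\ge4$ be even, and let $(\gamma_n)\subset(0,1)$ be nonincreasing with $\gamma_n\to0$. Then there are $\varepsilon$ and $x_0$ such that Algorithm A, applied to Example 8, satisfies*
$$\limsup_{n\to\infty}n^{1/(D^m-1)}\|x_n-x^*\|>0.$$
*If (5) holds, then also $\limsup_n\lambda_n^{-1/(D^m-1)}\|x_n-x^*\|>0$.*

*Proof.* Define $G_m=2$ and $G_{i-1}=4(D+1)G_i^D$ for $2\le i\le m$. Put
$$\sigma=\frac1{10DG_1^{D/2}},\qquad\Lambda=\frac{D+1}{\sigma^2},\qquad\delta=\min\Big\{\frac{1-\gamma_0}2,\frac1{6D}\Big\}.$$
Choose $\varepsilon\in(0,1/(2D)]$ with $\Lambda D\varepsilon^{D-2}\le\delta$. Then also $D^2\varepsilon^{D-2}\le\sigma^2$.

Call $x_n$ *admissible* if all $t_i>0$, $\|t\|\le\varepsilon$, and $t_m\ge\varepsilon\gamma_n$. In that case put $u_n=s/t_1^{D/2}$. Fix $z_0=1$ and a $t$-part that makes $x_0$ admissible, and regard $s_0$ as a parameter. We will choose it so that $|u_n|\ge\sigma$ for all $n$.

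Firstly, we compute one step from an admissible point. For $i\ge2$, the half-space $C_n^i$ depends only on the $t_i$-coordinate of $p_n^{i-1}$. The preceding projections do not change this coordinate. Put
$$b_i=t_i^D+Dt_i^{D-1}(\hat t_i-t_i).$$
Admissibility gives
$$(1-D\gamma)t_i^D\le b_i\le(D+1)t_i^D.\tag{30}$$
The multipliers of the successive projections are
$$\tau_1=\frac{((1-2\gamma)s^2+b_1)^+}{4s^2+D^2t_1^{2D-2}},\qquad\tau_i=\frac{(b_i-\tilde t_{i-1})^+}{1+D^2t_i^{2D-2}}\quad(2\le i\le m).\tag{31}$$
With $\tau_{m+1}=0$, the step is
$$s'=(1-\gamma-2\tau_1)s,\qquad\tilde t_i=\hat t_i-\tau_iDt_i^{D-1},\qquad t_i'=\tilde t_i+\tau_{i+1}.\tag{32}$$
These expressions are continuous on the set of admissible points.

Suppose that $|u_n|\ge\sigma$. Then $\tau_1\le\Lambda$. Whenever $\tau_i\le\Lambda$, the choice of $\varepsilon$ gives
$$0<\frac{1-\gamma_0}2\,t_i\le(1-\gamma-\delta)t_i\le\hat t_i-\delta t_i\le\tilde t_i\le\hat t_i,\tag{33}$$
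and then $\tau_{i+1}\le D+1\le\Lambda$. So (33) holds for every $i$. In particular, all $t_i'>0$ and $t_m'\ge\varepsilon\gamma_n\ge\varepsilon\gamma_{n+1}$. By (33) and (7), no projection increases the norm of the $t$-part, so $\|t'\|\le\|\hat t\|\le\varepsilon$. Thus $x_{n+1}$ is admissible.

Secondly, we bound the growth of $t_1$, as long as $|u_j|\ge\sigma$ for all $j\le n$. Write $t_{i,n}$ for the $t_i$-coordinate of $x_n$, and fix $n_0$ with $\gamma_{n_0}\le1/(2D)$. For $i\ge2$ the denominator of $\tau_i$ lies in $[1,2]$. So, for $n\ge n_0$, relations (30)–(33) give
$$\tfrac14t_{i,n}^D\le t_{i-1,n+1}\le\max\{t_{i-1,n},(D+1)t_{i,n}^D\}.\tag{34}$$
We claim that
$$t_{i,n+1}\le G_it_{i,n},\quad n\ge n_0+m-i.\tag{35}$$
For $i=m$ this follows from $\hat t_m\le2t_m$. If it holds for $i$ and $n\ge n_0+m-i+1$, then
$$t_{i,n}^D\le G_i^Dt_{i,n-1}^D\le4G_i^Dt_{i-1,n}.$$
The upper bound in (34) now gives (35) for $i-1$.

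Thirdly, let $n\ge n_0+m$, $|u_j|\ge\sigma$ for $j\le n$, and $u_n>0$. We show that
$$u_{n+1}\le\tfrac9{10}u_n,\qquad u_n=\sigma\ \Rightarrow\ u_{n+1}\le-D,\qquad u_n=D\ \Rightarrow\ u_{n+1}\ge0.\tag{36}$$
The denominator of $\tau_1$ lies in $[4s^2,5s^2]$. Hence $\tau_1\ge(1-2\gamma)/5$ and $s'\le3s/5$. On the other hand, (33) gives
$$(t_1'/t_1)^{D/2}\ge1-\tfrac D2(\gamma+\delta)\ge\tfrac23.$$
This proves the first assertion. If $u_n=\sigma$, then (30) gives $\tau_1\ge1/(10\sigma^2)$. So, by (35),
$$s'\le\Big(1-\frac1{5\sigma^2}\Big)s\le-\frac{t_1^{D/2}}{10\sigma}\le-D\,(t_1')^{D/2}.$$
If $u_n=D$, then
$$2\tau_1\le\frac{1-2\gamma}2+\frac{D+1}{2D^2}\le1-\gamma,$$
so $s'\ge0$. This proves (36). For $u_n<0$ the same assertions hold with $-u_n$ and $-u_{n+1}$ in place of $u_n$ and $u_{n+1}$.

Finally, we choose $s_0$. At an admissible point with $s\ge1$, we have $u_n\ge s\geq\sigma$, and (30)–(32) give
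$$s'\ge\tfrac12(1-\gamma_0)s-(D+1).$$
Hence, for each fixed $n$, the iterate $x_n$ is admissible for large $s_0$, and $u_n\to\infty$ as $s_0\to\infty$. Choose $S$ such that $u_j\ge\sigma$ for all $j\le n_0+m$ and all $s_0\ge S$.

By the first assertion in (36), the inequality $u_n\ge\sigma$ cannot hold for all $n$. Let $n_1>n_0+m$ be the first index such that $u_{n_1}<\sigma$ for some $s_0\ge S$. The function $u_{n_1}$ is continuous on $[S,\infty)$ and tends to infinity. So it maps some compact interval $J_{n_1}\subset[S,\infty)$ onto $[\sigma,D]$.

Suppose that a compact interval $J_n$ has been found on which $|u_j|\ge\sigma$ for $j\le n$, and that $(-1)^{n-n_1}u_n$ maps $J_n$ onto $[\sigma,D]$. By (36), the continuous function $(-1)^{n+1-n_1}u_{n+1}$ takes on $J_n$ a value at most $0$ and a value at least $D$. It therefore maps a compact subinterval $J_{n+1}\subset J_n$ onto $[\sigma,D]$.

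Take $s_0\in\bigcap_{n\ge n_1}J_n$. Then every iterate is admissible, and $|u_n|\ge\sigma$ for all $n$. The inequality $t_m'\ge\varepsilon\gamma$ gives (27). For $\alpha>0$ we have
$$(\tilde t_1-\alpha)^2-(\hat t_1-\alpha)^2\le2(\hat t_1-\tilde t_1)(\alpha-\tilde t_1)\le2\Lambda Dt_1^{D-1}(\alpha-\tilde t_1)^+.$$
By (33), the right side vanishes unless $t_1\le2\alpha/(1-\gamma_0)$. It is therefore at most $K\alpha^D$. Thus (28) holds with $k=D$, and Lemma 9 completes the proof. $\square$

Theorems 7, 10, and 11 establish (6) and its sharpness in the ranges stated in the Introduction. The initial point in Theorem 11 is specially chosen, and we make no claim about typical initial points. For $D\ge4$ and $m\geq 2$, we do not know whether nonmonotone stepsizes can improve the worst-case order $n^{-1/(D^m-1)}$ of Algorithm A. By Theorem 10, stepsizes in $(0,1)$ cannot improve it beyond $n^{-1/(2D^{m-1}-1)}$.
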